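# ORDERING THEN CUTTING: A 5-APPROXIMATION FOR ℓ∞ SERIATION AND CONSTANT-FACTOR NORMALIZED CUTS ON NEARLY ROBINSONIAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural way to cluster a similarity graph is to reorder its matrix so that large weights gather around the diagonal, and then to cut the ordered matrix into blocks. In this paper, we give worst-case guarantees for both stages. The benchmark is the class of Robinsonian matrices, whose entries decrease away from the diagonal after a suitable permutation. Firstly, we order any symmetric $N\times N$ matrix with $O(N^3\log N)$ operations so that its $\ell_\infty$ distance from Robinson form is at most 5 times the smallest possible. We also show that every factor below 2 is NP-hard. The previous bounds were 16 and $3/2$. Secondly, we show that consecutive blocks can miss the optimal normalized cut by a factor $\Omega(N)$, even when the matrix is perfectly ordered. On ordered Robinson matrices, blocks that may have holes lose only a constant factor, and dynamic programming finds them. Consequently, if the weights are entrywise within a factor $\gamma$ of an unknown Robinsonian matrix, one ordering yields in polynomial time an $O(\gamma^5)$-approximation of the normalized cut with exactly $K$ clusters, for every $K$.

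## 1 INTRODUCTION

Graph-based clustering seeks groups of samples that are weakly connected to each other. Its standard criterion is the normalized cut (Ncut) of Shi & Malik (2000), which is difficult to optimize. Guarantees for multiway partitions of general graphs deteriorate with the size of the graph. For example, Louis & Makarychev (2014) obtain a factor $O(\sqrt{\log N\log K})$ for the largest conductance, with slightly fewer than $K$ clusters. Constant factors are NP-hard for uniform sparsest cut (OpenAI, 2026), which is two-way Ncut once loops have been added to equalize the degrees.

Anonymous (n.d.) proposed to avoid this difficulty by ordering the graph first. A density-based traversal, DBGO, permutes the similarity matrix without using $K$. A segmentation method, BDSL, then optimizes Ncut over partitions into $K$ consecutive blocks. The accompanying analysis concerns the expected objective in a Gaussian block model, and it assumes that the ordering is correct. Two questions remain. 1) If a matrix can be ordered almost perfectly, can such an ordering be found? 2) Does a good ordering lead to a partition that is good among *all* partitions?

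The classical notion of a perfect ordering is due to Robinson (1951): similarities never increase away from the diagonal. It covers block-constant models with unequal densities, hierarchies, and any decreasing kernel on points of a line. Measured in the $\ell_\infty$ norm, the first question is the problem of seriation in the presence of errors. Chepoi, Fichet & Seston (2009) proved it NP-hard within factors below $3/2$, and Chepoi & Seston (2011) gave a 16-approximation. To our knowledge, these are the best published bounds. For the second question, Bonsma et al. (2012) solve uniform sparsest cut exactly on unit interval graphs, which are the 0/1 Robinsonian matrices. We know of no earlier constant-factor guarantee for weighted Robinsonian matrices and arbitrary $K$.

In this paper, we answer both questions up to constant factors. For the ordering stage, we run single linkage on *pairs* of samples and sort the resulting tournament. This gives a 5-approximation, and we raise the hardness bound to 2. For the partition stage, consecutive blocks turn out to be the wrong search space, because a small tight cluster may lie in the middle of a diffuse one. We prove that every cut of a Robinson matrix decomposes into nested intervals of comparable total boundary. This yields a constant-factor algorithm for Ncut on such matrices, with a constant independent of $N$ and $K$. We do not close the gap between 2 and 5, and the constant for Ncut is large.

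## 2 REVIEW OF GRAPH ORDERING AND PARTITION

### 2.1 Graph Ordering

Let $\mathbf W=(w_{uv})$ be a symmetric matrix on a set $V$ of $N\ge2$ samples. Diagonal entries play no role in ordering. Given an order $\pi$, written $\prec$, the pair $\{b,c\}$ is *nested in* $\{a,d\}$ if $a\preceq b\prec c\preceq d$. A symmetric matrix $\mathbf R$ is *$\pi$-Robinson* if $r_{bc}\ge r_{ad}$ for all nested pairs. It is *Robinsonian* if this holds for some $\pi$. Define the *defect*

$$\Delta(\pi)=\max_{a\preceq b\prec c\preceq d}(w_{ad}-w_{bc}),\qquad \Delta^*=\min_\pi\Delta(\pi).$$

Every $\pi$-Robinson matrix differs from $\mathbf W$ by at least $\Delta(\pi)/2$ in some off-diagonal entry. Conversely, the envelope

$$r^\pi_{bc}=\max\{w_{ad}:a\preceq b\prec c\preceq d\}\tag{1}$$

is $\pi$-Robinson and satisfies $w_{bc}\le r^\pi_{bc}\le w_{bc}+\Delta(\pi)$. Subtracting $\Delta(\pi)/2$ from its entries therefore attains the bound. Thus $\ell_\infty$ seriation is the problem of minimizing $\Delta(\pi)$, as observed by Chepoi & Seston (2011).

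### 2.2 Graph Partition

For partitioning, the weights are nonnegative integers written in binary, and all degrees are positive. Loops are allowed. Put

$$cut(A)=\sum_{u\in A,\,v\notin A}w_{uv},\qquad vol(A)=\sum_{u\in A,\,v\in V}w_{uv},\qquad Ncut(A_1,\dots,A_K)=\sum_{k=1}^K\frac{cut(A_k)}{vol(A_k)}.$$

Let $\mathrm{OPT}_K$ be the minimum of $Ncut$ over all partitions of $V$ into $K$ nonempty sets. We write $cut_{\mathbf R}$ for the cut function of another matrix $\mathbf R$. An *interval* is a nonempty set of samples that are consecutive in the order under consideration.

## 3 CLUSTERING ALGORITHM

The method keeps the two stages of Anonymous (n.d.) and changes the algorithm in each. The first stage has no parameters, and the second needs only $K$.

### 3.1 Pair-Linkage Graph Ordering

If $u$ and $y$ are much more similar to each other than one of them is to $v$, then $v$ should not be placed between them. Encode "$u$ comes before $v$" by $x_{uv}=1$, with $x_{vu}=-x_{uv}\in\{\pm1\}$.

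**Definition 3.1 (Link).** For distinct samples $u,y,v$, the link $(u,y\mid v)$ is the equation $x_{uv}=x_{yv}$. Its *strength* is $w_{uy}-\min(w_{uv},w_{vy})$.

Links are parity equations in two variables, so union-find can test their consistency. Such equations underlie the incompatibility graph of McConnell (2004). Paths of links also appear in the characterization of exactly Robinsonian matrices by Laurent, Seminaroti & Tanigawa (2017). A solution is a tournament, which may have directed cycles. We turn it into an order by pivoting, as in Ailon, Charikar & Newman (2008). Here the pivots may be arbitrary, and we bound the largest error.

**Algorithm 1** Pair-linkage graph ordering (PLGO).

```
Input: a symmetric matrix W.
Sort the links of positive strength in decreasing order of strength.
Accept them one by one, stopping at the first link that
    contradicts the accepted ones.
Let δ be the strength of that link (δ = 0 if there is none).
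Solve the accepted links, and write u → v when x_uv = 1.
Sort(S): if S is empty, return the empty list; otherwise pick p in S and
    return Sort({u in S: u → p}), p, Sort({u in S: p → u}).
Output: π = Sort(V) and δ.
```

**Theorem 3.1.** *For every symmetric matrix, PLGO uses $O(N^3\log N)$ arithmetic operations and comparisons, and*

$$\delta\le\Delta^*\le\Delta(\pi)\le5\delta .$$

*In particular, it is a 5-approximation for $\ell_\infty$ seriation.*

The proof is given in Appendix A.1. The number $\delta$ certifies the quality of the order on each input. The next theorem, proved in Appendix A.2, limits how far the factor can be improved.

**Theorem 3.2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\ell_\infty$ seriation within a factor smaller than 2, even for matrices with entries in $\{0,1,2\}$.*

### 3.2 Nested Block Structure Learning Based on Graph Partition

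Even a perfect order may contain no good partition into consecutive blocks (Section 4.1). We therefore enlarge the search space.

**Definition 3.2 (Nested blocks).** A *block* consists of an outer interval $I$ and zero or more disjoint subintervals $H_1,\dots,H_t$, called holes, such that its *core* $C=I\setminus\bigcup_jH_j$ is nonempty. Its *price* is

$$\frac{cut(I)+\sum_jcut(H_j)}{vol(C)}.\tag{2}$$

A family of blocks is *nested* if, for any two of them, either the outer intervals are disjoint or one outer interval lies in a hole of the other block.

The cores of a nested family are disjoint. Every edge leaving a core leaves its outer interval or one of its holes, so the price is at least $cut(C)/vol(C)$. The numerator of (2) is additive over holes, which makes dynamic programming possible. It also counts edges that do not touch the core. The following theorem controls this overcounting.

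**Theorem 3.3.** *Let $\mathbf R$ be a nonnegative $\pi$-Robinson matrix, and suppose that*

$$cut_{\mathbf R}(S)\le cut(S)\le\lambda\,cut_{\mathbf R}(S)\quad\text{for all }S\subseteq V.\tag{3}$$

*For any disjoint nonempty sets $A_1,\dots,A_K$, there is a nested family of $K$ blocks in the order $\pi$ whose $k$th block has its core inside $A_k$ and has price at most $C_0\lambda\,cut(A_k)/vol(A_k)$, where $C_0=4500$.*

The proof is given in Appendix A.3. It leads to the following algorithm, which does not need $\mathbf R$ or $\lambda$.

**Algorithm 2** Nested block structure learning (NBSL).

```
Input: a graph W, an order π, and the cluster number K.
By the dynamic program of Appendix A.4, find a nested family of K blocks
    whose total price is at most 16 times the minimum.
Add all samples outside the cores to the core of largest volume.
Output: the K resulting sets.
```

**Theorem 3.4.** *NBSL runs in polynomial time. If (3) holds for some nonnegative $\pi$-Robinson matrix, then for every $1\le K\le N$ it returns a partition into exactly $K$ nonempty sets with $Ncut\le32C_0\lambda\,\mathrm{OPT}_K$.*

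To join the two stages, we run PLGO with ratios in place of differences.

**Corollary 3.4.1.** *Suppose that $r_{uv}\le w_{uv}\le\gamma r_{uv}$ for all $u\ne v$, where $\gamma\ge1$ and $\mathbf R$ is a nonnegative Robinsonian matrix. From $\mathbf W$ alone, one can compute in polynomial time a single order on which NBSL achieves*

$$Ncut\le32C_0\gamma^5\,\mathrm{OPT}_K\qquad\text{for every }1\le K\le N.$$

These two statements are proved in Appendices A.4 and A.5.

## 4 EXAMPLES AND APPLICATIONS

### 4.1 A Synthetic Example

The following graph shows that consecutive blocks do not suffice. Let $N=2h\ge4$ and $V=\{1,\dots,N\}$, with no loops. Set $w_{uv}=2N-|u-v|$ for $u\ne v$, except that $w_{h,h+1}=N^4$. For $u<v<y$ we have $w_{uy}<\min(w_{uv},w_{vy})$. Hence the natural order and its reversal are the only Robinson orders.

The set $\{h,h+1\}$ has cut at most $4N^2$ and volume at least $2N^4$. Its complement has volume at least $3N^3/8$. Therefore $\mathrm{OPT}_2\le12/N$.

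Now split the order into two intervals. If $h$ and $h+1$ stay together, the other side $S$ has $|S|<N/2$. Then $cut(S)\ge|S|N^2/2$ and $vol(S)\le2|S|N^2$. If they are separated, the cut is at least $N^4$, and each side has volume at most $2N^4$. In both cases $Ncut\ge1/4$. Thus every consecutive segmentation of a perfect order loses a factor of at least $N/48$.

### 4.2 Applications

Corollary 3.4.1 applies with $\gamma=1$ to any nonnegative, nonincreasing kernel on points of a line, at any bandwidth.

It also applies to noisy block models like that of Anonymous (n.d.). Suppose that the mean weight is $\beta+\mu_k$ inside cluster $k$, with $\mu_k\ge0$, and $\beta>0$ between clusters. The mean matrix is Robinsonian. Whenever all noise terms are at most $\beta/2$ in absolute value, the corollary holds with $\gamma=3$, whatever the number, sizes and densities of the clusters. This guarantee concerns the Ncut value, not recovery of the planted labels.

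The proofs use only that $vol$ is a sum of positive vertex weights. They therefore also cover the ratio cut.

## 5 CONCLUSIONS

In this paper, we analyzed clustering by ordering and then cutting. Every symmetric matrix can be ordered within a factor 5 of its best $\ell_\infty$ Robinson fit, and a factor below 2 is NP-hard. For weights within a constant factor of a Robinsonian matrix, a single order supports constant-factor normalized cuts for all $K$, provided that blocks may have holes. The exact approximability of $\ell_\infty$ seriation remains open. The constant $C_0$ has not been optimized, and we have not evaluated the algorithms experimentally.

## REFERENCES

Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

Anonymous. Clustering structure identification with ordering graph. Manuscript under double-blind review, n.d.

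Paul Bonsma, Hajo Broersma, Viresh Patel, and Artem Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. *Journal of Discrete Algorithms*, 14, 2012.

Victor Chepoi, Bernard Fichet, and Morgan Seston. Seriation in the presence of errors: NP-hardness of $l_\infty$-fitting Robinson structures to dissimilarity matrices. *Journal of Classification*, 26, 2009.

Victor Chepoi and Morgan Seston. Seriation in the presence of errors: a factor 16 approximation algorithm for $l_\infty$-fitting Robinson structures to distances. *Algorithmica*, 59, 2011. See also arXiv:0902.1261.

Martin C. Golumbic, Haim Kaplan, and Ron Shamir. On the complexity of DNA physical mapping. *Advances in Applied Mathematics*, 15, 1994.

Monique Laurent, Matteo Seminaroti, and Shin-ichi Tanigawa. A structural characterization for certifying Robinsonian matrices. *Electronic Journal of Combinatorics*, 24(2), 2017.

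James R. Lee, Shayan Oveis Gharan, and Luca Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

Anand Louis and Konstantin Makarychev. Approximation algorithm for sparsest $k$-partitioning. In *SODA*, 2014.

Ross M. McConnell. A certifying algorithm for the consecutive-ones property. In *SODA*, 2004.

OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

Fred S. Roberts. Indifference graphs. In *Proof Techniques in Graph Theory*, 1969.

W. S. Robinson. A method for chronologically ordering archaeological deposits. *American Antiquity*, 16(4), 1951.

Walter L. Ruzzo and Martin Tompa. A linear time algorithm for finding all maximal scoring subsequences. In *ISMB*, 1999.

Jianbo Shi and Jitendra Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8), 2000.

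## A APPENDIX

### A.1 Proof of Theorem 3.1

There are $O(N^3)$ links, and sorting them dominates the running time.

If $\delta>0$, the links of strength at least $\delta$ are inconsistent. Every order violates one of them, and so places some $v$ between $u$ and $y$ with $w_{uy}-\min(w_{uv},w_{vy})\ge\delta$. Hence $\Delta^*\ge\delta$, which is also true for $\delta=0$.

For the upper bound, fix $a\preceq b\prec c\preceq d$ in the output. Call a pair *$j$-good* if its weight is at least $w_{ad}-j\delta$. We must show that $\{b,c\}$ is 5-good. The tournament satisfies all links of strength greater than $\delta$, and a path $u\to v\to y$ violates $(u,y\mid v)$. Therefore:

**(F1)** If $u\to v\to y$ and $\{u,y\}$ is $j$-good, then $\{u,v\}$ and $\{v,y\}$ are $(j+1)$-good.

Write $u\Rightarrow v$ if $u\to v$ or $u=v$. The pivot of the smallest recursive call containing two samples gives:

**(F2)** If $u\preceq v$, there is $q$ with $u\preceq q\preceq v$ and $u\Rightarrow q\Rightarrow v$.

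Let $p$ be the pivot of the smallest call containing $a$ and $d$. Each call produces an interval of the output. So $u\to p$ whenever $a\preceq u\prec p$, and $p\to v$ whenever $p\prec v\preceq d$.

**Case 1: $c\preceq p$.** The pair $\{a,p\}$ is 1-good, because $p=d$ or $a\to p\to d$. For any $u$ with $a\preceq u\prec p$, take $a\Rightarrow q\Rightarrow u$ from (F2). Both $q$ and $u$ point to $p$. By (F1), $\{q,p\}$ is 2-good and $\{u,p\}$ is 3-good. This settles the case $c=p$. If $c\prec p$, then both $\{b,p\}$ and $\{c,p\}$ are 3-good. Either $b\to c\to p$ or $c\to b\to p$, so $\{b,c\}$ is 4-good.

**Case 2: $p\preceq b$.** This is symmetric to Case 1.

**Case 3: $b\prec p\prec c$.** By (F2), choose

$$a=u_0\Rightarrow u_1\Rightarrow u_2=b,\qquad c=v_2\Rightarrow v_1\Rightarrow v_0=d,$$

with $u_i\to p\to v_j$ for all $i,j$. As in Case 1, $\{u_i,p\}$ is $(i+1)$-good and $\{p,v_j\}$ is $(j+1)$-good. We prove by induction on $i+j$ that $\{u_i,v_j\}$ is $(i+j+1)$-good. This is clear for $i=j=0$, so let $i+j\ge1$.

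Suppose that $v_j\to u_i$. Then $p\to v_j\to u_i$ and $v_j\to u_i\to p$. By (F1), the pair is $(\min(i,j)+2)$-good, and $\min(i,j)+2\le i+j+1$.

Suppose that $u_i\to v_j$. If $i\ge1$, then $u_{i-1}\Rightarrow u_i\to v_j$. The claim follows from the induction hypothesis for $\{u_{i-1},v_j\}$ and (F1). If $i=0$, use $u_i\to v_j\Rightarrow v_{j-1}$ in the same way.

Taking $i=j=2$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

We use two published facts.

1) A graph is a unit interval graph if and only if it has an order in which every pair nested in an edge is an edge (Roberts, 1969).

2) Given edge sets $E_1\subseteq E_2$ on $V$, it is NP-complete to decide whether some unit interval graph $(V,E)$ satisfies $E_1\subseteq E\subseteq E_2$ (Golumbic, Kaplan & Shamir, 1994).

Give weight 2 to the pairs in $E_1$, weight 1 to those in $E_2\setminus E_1$, and weight 0 to all others. Then $\Delta(\pi)\le1$ exactly when every pair nested in an edge of $E_1$ belongs to $E_2$. If this holds, those nested pairs form the required unit interval graph. Conversely, the order of any such graph has this property. So $\Delta^*\le1$ on yes-instances and $\Delta^*=2$ on no-instances. An approximation factor below 2 would distinguish them. ∎

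### A.3 Proof of Theorem 3.3

Identify the ordered samples with $1,\dots,N$. Fix $A\subseteq V$, and regard $A$ and $\bar A=V\setminus A$ as two colors. For a color $X$, call an interval *$X$-solid* if each of its nonempty prefixes and suffixes has more than two thirds of its samples in $X$. Equivalently, each has positive score

$$s_X(J)=|J|-3|J\setminus X|.$$

Intervals of this kind occur in Ruzzo & Tompa (1999). We alternate between the two colors, in the manner of a Calderón–Zygmund stopping-time construction.

The union of two intersecting $X$-solid intervals is $X$-solid. Indeed, a prefix of the union is a prefix of the first interval, or a possibly empty prefix of the first followed by a prefix of the second. Suffixes are symmetric. Singletons in $X$ are $X$-solid. Hence the maximal $X$-solid subintervals of any interval $P$ are disjoint and cover $P\cap X$.

Build a tree whose root is $V$, with label $\bar A$. The children of a node $P$ with label $X$ are the maximal $\bar X$-solid subintervals of $P$, and they have label $\bar X$. The *core* of a node consists of its samples that lie in no child. All these samples have the color of its label. Let $\mathcal I(A)$ be the set of nonroot nodes.

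Let $I\in\mathcal I(A)$ have label $X$, and let $S$ be a nonempty prefix or suffix of $I$. Fewer than $|S|/3$ samples of $S$ lie in $\bar X$. A child that meets $S$ meets it in a prefix or suffix of that child, of which more than two thirds lies in $\bar X$. Thus

$$\sum_{I'\text{ child of }I}|I'\cap S|\le|S|/2.\tag{4}$$

Taking $S=I$ shows that the tree is finite and that nonroot cores are nonempty. The cores of the nodes with label $A$ partition $A$.

For each interval $J$, designate a minority color, breaking ties arbitrarily. Let $m(J)$ be the number of its samples in $J$.

**Lemma A.1.** *For every interval $J$,*

$$E(J):=\sum_{I\in\mathcal I(A)}|J\cap I|\,|J\setminus I|\le9\,|J|\,m(J).$$

*Proof.* Let $X$ be the minority color of $J$, and put $m=m(J)$. It suffices to show that $\sum_I\min(|J\cap I|,|J\setminus I|)\le9m$. Only nodes that meet $J$ without containing it contribute. For these, $J\cap I$ is a prefix or suffix of $I$, possibly all of $I$. Let $P$ be the deepest node containing $J$. The parent of a contributing node is either $P$ or another contributing node. There are three groups.

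1) *Nodes with label $X$.* By (4), at least half of $J\cap I$ lies in the core of $I$. These cores are disjoint subsets of $X$, so $\sum|J\cap I|\le2m$ over this group.

2) *Children of nodes in the first group.* By (4), $\sum|J\cap I|\le m$ over this group.

3) *Children of $P$, when $P$ has label $X$.* These are disjoint. If $|J|\le3m$, they contribute at most $3m$. Otherwise, let $S$ be a shortest subinterval of $J$ that maximizes $s_{\bar X}$. Then
$$|S|\ge s_{\bar X}(S)\ge s_{\bar X}(J)=|J|-3m>0.$$
A proper prefix or suffix of nonpositive score could be removed from $S$, so $S$ is $\bar X$-solid. It therefore lies in a child $I^*$ of $P$, and $|J\setminus I^*|\le3m$. This child contributes at most $3m$, and the other children together contribute at most $3m$.

The total is at most $2m+m+6m=9m$. ∎

**Lemma A.2.** *For every nonnegative $\pi$-Robinson matrix $\mathbf R$,*

$$\sum_{I\in\mathcal I(A)}cut_{\mathbf R}(I)\le C_0\,cut_{\mathbf R}(A).$$

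*Proof.* Both sides are linear in $\mathbf R$, and $\mathbf R$ is a nonnegative combination of its threshold matrices, which are $\pi$-Robinson. So we may assume that $\mathbf R$ is a 0/1 matrix. The interval spanned by any edge is then a clique.

Consider the maximal intervals that are cliques and have at least two samples. Among them, left and right endpoints occur in the same order. Group them into classes $(k,t)$, for $k=2,4,8,\dots$ and integers $t\ge0$. Class $(k,t)$ contains those with size in $[k,2k)$ and left endpoint in $(tk/2,(t+1)k/2]$.

For a nonempty class, let $Q$ and $Q'$ be its leftmost and rightmost members, possibly equal. Then $|Q\cap Q'|\ge k/2$. The interval $U=Q\cup Q'$ contains every member of the class, and $|U|\le5k/2$. We claim that

$$m(U)\le\tfrac52\big(m(Q)+m(Q')\big).$$

This is immediate if $Q$ and $Q'$ have the same minority color. Otherwise, each sample of $Q\cap Q'$ has the minority color in one of them. Then $m(Q)+m(Q')\ge k/2$, while $m(U)\le5k/4$.

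Every edge lies inside $U$ for some class. By Lemma A.1,

$$\sum_{I\in\mathcal I(A)}cut_{\mathbf R}(I)\le\sum_{\text{classes}}E(U)\le\frac{225}{4}\sum_{\text{classes}}k\big(m(Q)+m(Q')\big).\tag{5}$$

Let $c(u)$ be the number of neighbors of $u$ of the other color. For fixed $k$, the sample $u$ belongs to cliques of at most five classes. It is therefore counted at most ten times in the terms $m(Q)+m(Q')$ with that $k$. If it is counted at all, it has the minority color in a clique of size at least $k$, so $k\le2c(u)$. Summing over powers of two, the last sum in (5) is at most

$$\sum_u10\cdot4c(u)=80\,cut_{\mathbf R}(A).$$

Finally, $80\cdot225/4=4500$. ∎

We now prove the theorem. Regard each node with label $A$ as a block whose holes are its children. Every member of $\mathcal I(A)$ appears exactly once among these blocks, as an outer interval or as a hole. By (3) and Lemma A.2, the numerators of their prices sum to at most $C_0\lambda\,cut(A)$. The denominators sum to $vol(A)$. So, for nonempty $A$, one of these blocks has price at most $C_0\lambda\,cut(A)/vol(A)$.

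Choose such a block for each $A_k$. Its outer interval $I_k$ is $A_k$-solid. Let $k\ne l$. If $I_k$ and $I_l$ met and neither contained the other, their intersection would be a suffix of one and a prefix of the other. More than two thirds of it would lie in each of the disjoint sets $A_k$ and $A_l$, which is impossible. If $I_l\subseteq I_k$, then $I_l$ is an $\bar A_k$-solid subinterval of $I_k$, so it lies in a hole. Hence the family is nested. ∎

### A.4 Proof of Theorem 3.4

We first round the prices, as in the usual knapsack approximation. A *tag* is a pair $(s,z)$, where $s$ is zero or a power of two and $z$ is a power of two. For $s>0$, a block *admits* the tag if

$$\sum_{J\in\{I,H_1,\dots,H_t\}}\Big\lfloor\frac{N\,cut(J)}{s}\Big\rfloor\le N
\qquad\text{and}\qquad
\sum_{u\in C}\Big\lceil\frac{2N\,vol(\{u\})}{z}\Big\rceil\ge2N.\tag{6}$$

For $s=0$, the first condition is replaced by the requirement that all these cuts vanish. The *charge* of the tag is $s/z$.

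Each sum in (6) has at most $N$ terms. So a block admitting $(s,z)$ has numerator at most $2s$ and volume at least $z/2$. Its price is therefore at most four times the charge. Conversely, round a nonzero numerator up, and the volume down, to powers of two, and keep a zero numerator as it is. This gives an admitted tag whose charge is at most four times the price. Only tags with $s\le2N\,vol(V)$ and $z\le vol(V)$ are needed, and their number is polynomial in the input length. It follows that a tagged nested family of minimum total charge has total price at most 16 times the minimum.

Let $F(J,k)$ be the minimum total charge of a tagged nested family of $k$ blocks inside the interval $J$, or $\infty$ if there is none. We have $F(J,0)=0$. For $k\ge1$ there are two possibilities.

1) *No block has outer interval $J$.* The maximal outer intervals are disjoint proper subintervals of $J$. So $J$ splits into two intervals $J_1,J_2$ without splitting any of them. Minimize $F(J_1,k_1)+F(J_2,k-k_1)$ over all splits and all $k_1$.

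2) *One block has outer interval $J$.* For each tag, minimize $s/z+\sum_jF(H_j,k_j)$ over holes that satisfy (6) and numbers with $\sum_jk_j=k-1$. To do so, scan $J$ from left to right. Each step adds one sample to the core or adds one hole $H_j\subsetneq J$ together with its $k_j$. The state records the position, $\sum_jk_j$, and the two sums in (6). The first sum is at most $N$, and the second can be capped at $2N$.

Both possibilities use only values of $F$ on shorter intervals. Hence $F(V,K)$ and a minimizing family can be computed in polynomial time. Applying Theorem 3.3 to an optimal partition shows that the resulting cores satisfy

$$\sum_{k=1}^K\frac{cut(C_k)}{vol(C_k)}\le16C_0\lambda\,\mathrm{OPT}_K.$$

The last step is standard; see, for example, Lee, Oveis Gharan & Trevisan (2014). Let $C_1$ have the largest volume, and replace it by $C_1'=V\setminus\bigcup_{k\ge2}C_k$. Then

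$$\frac{cut(C_1')}{vol(C_1')}\le\frac{\sum_{k\ge2}cut(C_k)}{vol(C_1)}\le\sum_{k\ge2}\frac{cut(C_k)}{vol(C_k)},$$

so the objective at most doubles. ∎

### A.5 Proof of Corollary 3.4.1

Run PLGO on the links with $w_{uy}>\min(w_{uv},w_{vy})$, using the strength $w_{uy}/\min(w_{uv},w_{vy})\in(1,\infty]$. Set $\delta=1$ if no contradiction occurs.

If $v$ lies between $u$ and $y$ in a Robinson order of $\mathbf R$, then

$$w_{uy}\le\gamma r_{uy}\le\gamma\min(r_{uv},r_{vy})\le\gamma\min(w_{uv},w_{vy}).$$

That order therefore satisfies every link of strength greater than $\gamma$, so $\delta\le\gamma$.

Call a pair $j$-good if its weight is at least $w_{ad}/\delta^j$. Then (F1) and (F2) hold, and the argument of Appendix A.1 gives $w_{ad}\le\gamma^5w_{bc}$ for all nested pairs of the output order $\pi$. The envelope (1) thus satisfies $\gamma^{-5}r^\pi_{uv}\le w_{uv}\le r^\pi_{uv}$ for $u\ne v$. Hence (3) holds for the $\pi$-Robinson matrix $\gamma^{-5}\mathbf R^\pi$ with $\lambda=\gamma^5$. The order does not depend on $K$, and Theorem 3.4 completes the proof. ∎
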